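# Sharp Generalization Guarantees for Boosted Control Functions: Shift strength and critical dimension in confounded models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hidden confounding, a change in the distribution of an exogenous variable also changes the regression function. Gnecco, Peters, Engelke and Pfister proved that an invariant predictor, the boosted control function (BCF), is worst-case optimal if some test distributions make it arbitrarily close to the regression function. We replace this condition by a necessary and sufficient one, and then determine how far the BCF is from optimal. The answer depends on integers $m_1,\dots,m_q$ that record the order at which confounding appears in each shifted direction. For shifts of size $\rho^{1/m_j}$ in direction $j$, the BCF exceeds the minimax risk over all measurable predictors by $(J_\star+o(1))\rho^{-2}$, and we identify the constant $J_\star$. For unrestricted shifts and nondegenerate orders, the BCF is the only worst-case optimal predictor if and only if $\sum_j1/m_j\le2$. Above this threshold, a non-invariant predictor has strictly smaller risk under every shift. This can happen even when the BCF is the causal function.

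## 1 Introduction

A prediction function is often deployed under conditions that were not seen during training. If covariates and response share hidden causes, the least squares predictor relies on associations that change with these conditions. Causal models offer a remedy, since they single out predictors whose residuals are unaffected by the change. Such predictors are usually justified by their worst-case risk over a class of interventions.

Guarantees of this type were given for nonlinear instrumental variable models by Christiansen et al. (2022) and Saengkyongam et al. (2022), and for stable blankets by Kühne et al. (2026). They require a rich class of interventions. For interventions of bounded strength, anchor regression is worst-case optimal among linear predictors in linear models (Rothenhäusler et al., 2021), and Šola et al. (2025) obtain nonlinear guarantees through a learned representation.

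Our starting point is the work of Gnecco et al. (2023), who allow a nonlinear and underidentified structural function. Their main result, Theorem 15, states that the boosted control function (BCF) is worst-case optimal under a heterogeneity condition, their Assumption 5. They verify this condition for Gaussian shifts of unbounded variance, when the noise is Gaussian or has a density and a bounded control function (their Proposition 14). Holovchak et al. (2026) extend the invariance property to nonlinear first stages and to quantiles. Three questions remain. When exactly is the BCF worst-case optimal? How much does it lose under shifts of finite strength? When it is worst-case optimal, can another predictor still be better under every shift?

We answer these questions as follows.

1. Theorem 4 gives a necessary and sufficient condition for worst-case optimality. Proposition 5 removes the conditions on the noise.
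2. Theorem 7 gives the rate and the exact constant at which the excess worst-case risk vanishes as the shifts grow. For the shift classes of anchor regression, an explicit correction of the BCF attains this constant (Corollary 8).
3. Theorem 9 shows that uniqueness is governed by an effective dimension $\sum_j1/m_j$, with critical value two.

The first item uses classical minimax arguments in the tradition of Girshick and Savage (1951); see also Marchand and Strawderman (2012). Theorems 7 and 9 are our main contributions, and their closest predecessors concern location parameters.

Levit (1980) and Bickel (1981) expanded the minimax risk for a bounded normal mean in terms of a minimal Fisher information. Theorem 7 covers arbitrary orders and needs only moments of the noise. In admissibility theory, the critical dimension is two for a location vector (Stein, 1956; James and Stein, 1961; Brown, 1966), three for one of its coordinates (Portnoy, 1975; Berger, 1976), and four for the estimation of a loss (Johnstone, 1988). These values arise from the criterion in Theorem 9 with the orders $(1,\dots,1)$, $(1,2,\dots,2)$ and $(2,\dots,2)$. The idea of reducing such questions to a differential inequality is due to Stein and Brown; see Brown (1979).

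## 2 SIMDGs and the Boosted Control Function

We use the simultaneous equation model for distribution generalization (SIMDG) of Gnecco et al. (2023).

**Setting 1 (Model).** Let $f_0:\mathbb R^p\to\mathbb R$ be measurable, let $M_0\in\mathbb R^{p\times r}$ have rank $q\ge1$, and let
$$Y=f_0(X)+U,\qquad X=M_0Z+V.$$
The noise $(U,V)$ has a fixed law, is centered and square integrable, and is independent of $Z$. The law of $Z$ ranges over a nonempty set $\mathcal Q_0$.

Let the columns of $S$ and $R$ be bases of $\operatorname{im}(M_0)$ and $\ker(M_0^\top)$, and put
$$\theta=S^\top M_0Z,\qquad T=S^\top V,\qquad W=R^\top V=R^\top X.$$
If $q=p$, then $W$ is constant. We identify $x\in\mathbb R^p$ with $(s,w)=(S^\top x,R^\top x)$, so that $X=(\theta+T,W)$. Let $\mathcal M$ be the set of laws of $\theta$ induced by $\mathcal Q_0$. We write $\mathcal R(\mu,f)=\mathrm E_\mu[(Y-f(X))^2]$ for the risk when $\theta\sim\mu$.

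The BCF and its residual are
$$f_\star(x)=f_0(x)+\mathrm E[U\mid W=R^\top x],\qquad \xi=Y-f_\star(X)=U-\mathrm E[U\mid W],$$
where a version of the conditional expectation is fixed. The risk of the BCF is $\mathcal R_\star=\mathrm E[\xi^2]$ under every $\mu$.

**Definition 1 (Price of invariance).** Let
$$\Delta(\mathcal M)=\mathcal R_\star-\inf_f\sup_{\mu\in\mathcal M}\mathcal R(\mu,f)\ \ge0,$$
where the infimum is over all measurable $f$. A function attaining the infimum is called *generalizing*.

If $\Delta(\mathcal M)=0$, the BCF is also worst-case optimal in every function class that contains it. For a single law $\mu$, the price of invariance is
$$D(\mu)=\mathrm E_\mu\big[\mathrm E_\mu[\xi\mid X]^2\big].$$
In this notation, Assumption 5 of Gnecco et al. (2023) reads $\inf_{\mu\in\mathcal M}D(\mu)=0$.

Throughout, $T'$ is a random vector that, given $W$, has the same law as $T$ and is independent of $(\xi,T)$.

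## 3 Confounding Orders

The residual $\xi$ cannot be predicted from $W$, but it may still depend on $T$. We measure this dependence by the first polynomials in $T$ that are correlated with $\xi$. For positive integers $m_1,\dots,m_q$, a multi-index $\alpha$ and $t>0$, write
$$m=\max_jm_j,\qquad[\alpha]=\sum_{j=1}^q\frac{\alpha_j}{m_j},\qquad t\circ s=(t^{1/m_1}s_1,\dots,t^{1/m_q}s_q).$$
Thus $(t\circ s)^\alpha=t^{[\alpha]}s^\alpha$. We denote the law of $t\circ\theta$ under $\theta\sim\mu$ by $t\circ\mu$, and set $t\circ\mathcal M=\{t\circ\mu:\mu\in\mathcal M\}$.

**Definition 2 (Confounding orders).** The noise *admits the orders* $(m_1,\dots,m_q)$, relative to the basis $S$, if
$$\mathrm E\big[(1+\xi^2)(1+|T|^{2m}+|T'|^{2m})\big]<\infty\tag{1}$$
and
$$\mathrm E[\xi T^\alpha\mid W]=0\quad\text{whenever }[\alpha]<1.\tag{2}$$
The *effective dimension* is $d=\sum_j1/m_j$. For $[\alpha]=1$, let $c_\alpha(W)=\mathrm E[\xi T^\alpha\mid W]/\alpha!$, and collect these coefficients in a vector $c(W)$. Define
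$$A=\mathrm E[c(W)c(W)^\top],\qquad\sigma(\omega)=\mathrm E\Big|\sum_{[\alpha]=1}c_\alpha(W)(i\omega)^\alpha\Big|^2 .$$
The orders are *nondegenerate* if $\sigma(\omega)>0$ for all $\omega\in\mathbb R^q\setminus\{0\}$.

Condition (1) holds if $\mathrm E[U^4]+\mathrm E[|V|^{4m}]<\infty$. It makes $A$ finite. No density is required.

**Remark 3 (Existence of orders).** For the orders $(1,\dots,1)$, condition (2) always holds, and $c(W)=\operatorname{Cov}(T,U\mid W)$.

More generally, suppose that $\mathrm E[U^4]<\infty$ and that $|V|$ has an exponential moment. If all $\mathrm E[\xi T^\alpha\mid W]$ vanish, so does the analytic function $\omega\mapsto\mathrm E[\xi e^{i\omega^\top T}\mid W]$. Then $\mathrm E[\xi\mid V]=0$, and the BCF is the regression function under every shift. Otherwise, let $m$ be the smallest degree of a nonvanishing cross moment. The noise then admits the orders $(m,\dots,m)$ with $A\ne0$.

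**Example 1 (All orders occur).** Let $(T,W)$ be standard Gaussian in $\mathbb R^{2q}$ and let $U=\sum_jW_j\,\mathrm{He}_{m_j}(T_j)$, where $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$. Then $\xi=U$ and (2) holds. The only nonzero coefficients are $c_{m_je_j}(W)=W_j$. Hence $\sigma(\omega)=\sum_j\omega_j^{2m_j}$, and the orders are nondegenerate.

## 4 Generalization Guarantees

### 4.1 A Necessary and Sufficient Condition

The worst-case risk is unchanged if mixtures of test distributions are added to $\mathcal M$. Including them makes the condition of Gnecco et al. (2023) exact.

**Theorem 4 (Characterization).** *Assume Setting 1. Then*
$$\Delta(\mathcal M)\le\inf_{\mu\in\operatorname{conv}\mathcal M}D(\mu).$$
*Equality holds if the laws of $X$ under $\mu\in\mathcal M$ are dominated by a $\sigma$-finite measure. In that case, the BCF is generalizing if and only if the right-hand side is zero.*

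The proof is given in Appendix A.1. Domination holds if $V$ has a density, and also if the test distributions are absolutely continuous with respect to the training distribution.

**Proposition 5 (Arbitrary noise).** *Assume Setting 1. If $\mu$ has a Lebesgue density $\pi$, then*
$$D(\mu)\le4\,\mathrm E\Big[\xi^2\int\big(\sqrt{\pi(s-T)}-\sqrt{\pi(s-T')}\big)^2\,\mathrm ds\Big].\tag{3}$$
*Consequently, the BCF is generalizing in each of the following cases.*

- *(a) $\mathcal Q_0$ contains the laws of $kZ_0$, $k\in\mathbb N$, for some $Z_0$ with a Lebesgue density.*
- *(b) $\mathcal Q_0$ contains all point masses.*

The proof is given in Appendix A.2. Inequality (3) is in the spirit of Eaton (1992).

Case (a) extends Proposition 14 of Gnecco et al. (2023) to every noise law in Setting 1. Case (b) shows that their Assumption 5 is not necessary. Indeed, $D$ takes the same value $\mathrm E[\mathrm E[\xi\mid V]^2]$ at every point mass, and this value is positive in general.

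### 4.2 Shifts of Finite Strength

We now fix a class $\mathcal M$ of shifts of unit strength and study $\rho\circ\mathcal M$ for large $\rho$.

**Definition 6 (Regular class).** A class $\mathcal M$ is *regular* if it is convex and weakly compact and has the following property. For all $\mu\in\mathcal M$ and $t\in(0,1)$, we have $\kappa*(t\circ\mu)\in\mathcal M$ for every probability density $\kappa$ supported in a sufficiently small ball around the origin.

One example is the class of all laws on a compact set $K$ such that $t\circ K\subseteq\operatorname{int}K$ for $t<1$. This includes centered balls and boxes. For equal orders, another example is
$$\mathcal M_\Gamma=\{\mu:\mathrm E_\mu[\theta\theta^\top]\preceq\Gamma\},\qquad\Gamma\succ0,$$
which is the type of class used in anchor regression. It is tight and weakly closed, and the last property follows from Minkowski's inequality.

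For a smooth function $\psi=(\psi_\beta)_{[\beta]=1}$ on $\mathbb R^q$, let $\mathcal L\psi=\sum_{\alpha,\beta}A_{\alpha\beta}\,\partial^\alpha\psi_\beta$, and define
$$J(\mu)=\sup_{\psi\in C_c^\infty}\int\big(2\mathcal L\psi-\psi^\top A\psi\big)\,\mathrm d\mu.\tag{4}$$
For first orders and $A=I$, this is the variational form of the Fisher information (Huber, 1981). Related functionals with higher derivatives are studied by Bobkov (2024).

**Theorem 7 (Sharp price of invariance).** *Assume Setting 1. Suppose that the noise admits the orders $(m_1,\dots,m_q)$ and that $\mathcal M$ is regular. Then*
$$\inf_f\sup_{\mu\in\rho\circ\mathcal M}\mathcal R(\mu,f)=\mathcal R_\star-\frac{J_\star+o(1)}{\rho^2}\quad\text{as }\rho\to\infty,\qquad J_\star=\min_{\mu\in\mathcal M}J(\mu).$$
*The constant $J_\star$ is finite, and it is positive if and only if $A\ne0$.*

The proof is given in Appendix A.3. With equal orders $m$, multiplying the shifts by $k$ corresponds to $\rho=k^m$, so the price of invariance is asymptotic to $J_\star k^{-2m}$ when $A\neq0$. By Remark 3, this determines the leading term for every light-tailed noise law.

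For first orders, the constant is explicit.

**Corollary 8 (First-order confounding).** *Assume Setting 1 and (1) with $m=1$. Let $c(W)=\operatorname{Cov}(T,U\mid W)$ and $A=\mathrm E[c(W)c(W)^\top]$.*

*(a) Let $\mathcal M$ consist of all laws on a compact convex set $K$ with $0\in\operatorname{int}K$. Then*
$$J_\star=4\inf\Big\{\int\nabla u^\top A\nabla u:\ u\in C_c^\infty(\operatorname{int}K),\ \int u^2=1\Big\}.$$

*(b) Let $\mathcal M=\mathcal M_\Gamma$. Then $J_\star=\operatorname{tr}(A\Gamma^{-1})$. With $\Sigma(w)=\operatorname{Cov}(T\mid W=w)$, the function*
$$f_\rho(s,w)=f_\star(s,w)+c(w)^\top\big(\rho^2\Gamma+\Sigma(w)\big)^{-1}\big(s-\mathrm E[T\mid W=w]\big)$$
*attains the minimax risk over $\mathcal M_{\rho^2\Gamma}$, among all measurable functions, up to $o(\rho^{-2})$.*

The proof is given in Appendix A.4.

**Example 2 (The moment exponent cannot be lowered).** Let $p=q=1$ and $U=V=T$. For $m=1$, condition (1) means $\mathrm E[V^4]<\infty$. Suppose instead that $V$ is symmetric with $\mathbb P(|V|>t)=t^{-a}$ for $t\ge1$, where $2<a<4$. Under any shift $|\theta|\le\rho$, adding $x\,\mathbb 1\{|x|>3\rho\}$ to the BCF lowers the risk by
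$$\mathrm E\big[(V^2-\theta^2)\mathbb 1\{|V+\theta|>3\rho\}\big]\ge\tfrac34\,\mathrm E\big[V^2\mathbb 1\{|V|>4\rho\}\big].$$
The right-hand side is of order $\rho^{2-a}$, so the price of invariance is not $O(\rho^{-2})$.

### 4.3 Uniqueness and the Critical Dimension

If all shifts are allowed, the BCF is generalizing by Proposition 5. Since its risk is constant, any other generalizing function is at least as good under every shift. It therefore matters whether another one exists. Let $\nu$ be the product of Lebesgue measure on $\mathbb R^q$ and the law of $W$.

**Theorem 9 (Critical dimension).** *Assume Setting 1 and suppose that $\mathcal Q_0$ contains all point masses. Suppose that the noise admits the orders $(m_1,\dots,m_q)$, and let $d=\sum_j1/m_j$.*

*(a) If $d\le2$, every generalizing function equals the BCF $\nu$-almost everywhere.*

*(b) If $d>2$ and the orders are nondegenerate, there is a bounded function $h$ such that*
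$$\mathcal R(\mu,f_\star+h)<\mathcal R(\mu,f_\star)\quad\text{for every probability measure }\mu\text{ on }\mathbb R^q.$$
*The same conclusion holds if a subvector of $T$ admits nondegenerate orders with effective dimension greater than two.*

The proof is given in Appendix A.5. For nondegenerate orders, the BCF is thus the unique generalizing function if and only if $d\le2$. In case (b) we say that the BCF is *dominated*. The better predictor is not invariant: its risk is always below $\mathcal R_\star$, while the supremum of its risk equals $\mathcal R_\star$.

**Corollary 10 (Special cases).** *Assume Setting 1 and suppose that $\mathcal Q_0$ contains all point masses.*

*(a) If $(U,V)$ is jointly Gaussian, the BCF is the unique generalizing function, for all $p$ and $q$.*

*(b) Suppose that (1) holds with $m=1$. The BCF is the unique generalizing function if $q\le2$. It is dominated if the matrix $A$ in Corollary 8 has rank at least three.*

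*(c) Suppose that $q=p$, so that $f_\star=f_0$, and that $\mathrm E[(1+U^2)|V|^4]<\infty$. If $p\le3$, then $f_0$ is the unique generalizing function. It is dominated if $\mathrm E[UV]\ne0$ and the quadratic form $a\mapsto\mathrm E[U(a^\top V)^2]$ is definite on a three-dimensional subspace of $\mathrm E[UV]^\perp$.*

The proof is given in Appendix A.6. A quadratic form of rank at least five is definite on some three-dimensional subspace. Hence, for $q=p\ge6$, the causal function is dominated for generic values of the second and third moments of the noise. Domination already occurs for $p=4$, with $V$ standard Gaussian and $U=V_1+V_2^2+V_3^2+V_4^2-3$.

**Example 3 (The gain can be large).** Take first orders in Example 1, so that $U=W^\top T$ and $\mathcal R_\star=q$. For $q\ge3$, let $h(s,w)=(q-2)\,w^\top s/|s|^2$. Integrating out $W$ shows that the risk of $f_\star+h$ at the shift $\theta$ is the risk of the James–Stein estimator,
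$$q-(q-2)^2\,\mathrm E|\theta+T|^{-2}.$$
At $\theta=0$ this equals $2$, whatever the value of $q$.

By Corollary 10(b), domination also occurs for $U=\sum_j\tanh(W_j)\tanh(T_j)$ with $q\ge3$. This noise law satisfies the conditions of Proposition 14(a) of Gnecco et al. (2023).

**Remark 11 (Identifiability of the corrections).** The corrections constructed for Theorems 7 and 9 and Corollary 8 depend on the model only through $M_0$ and the law of $(\xi,V)=(Y-f_\star(X),X-M_0Z)$. They are therefore determined by the training distribution whenever $M_0$ and the BCF are. Sufficient conditions for this are given by Gnecco et al. (2023, Section 4.1).

## 5 Conclusion and Future Work

We have characterized when the BCF is worst-case optimal, computed its excess risk under strong but finite shifts, and located the threshold above which it can be improved under every shift. The last two answers both depend on the order at which the residual is confounded with the shifted covariates.

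All results concern population quantities. We have not studied how much of the gain remains when the corrections are estimated. Theorem 9 also leaves open the noise laws for which every admitted choice of orders has $d>2$, but no subvector satisfies the conditions of part (b). Finally, our proofs rely on additive shifts, and it would be interesting to find counterparts for the nonlinear first stages of Holovchak et al. (2026).

## Appendix A: Proofs

We write $\mathrm E_w$ for the expectation under a regular conditional law of $(\xi,T,T')$ given $W=w$. Statements about $w$ hold almost everywhere, and $C$ denotes a finite constant that may change between occurrences.

If $\mathrm E_\mu[h(X)^2]<\infty$, the *gain* of $h$ under $\mu$ is
$$\mathcal R_\star-\mathcal R(\mu,f_\star+h)=\mathrm E_\mu\big[2\xi h(X)-h(X)^2\big].\tag{5}$$

If $\mu$ has a density $\pi$, put $N(s,w)=\mathrm E_w[\xi\,\pi(s-T)]$ and $H(s,w)=\mathrm E_w[\pi(s-T)]$. By Fubini's theorem, $H$ is the $\nu$-density of $X$, and $\mathrm E_\mu[\xi\mid X]=(N/H)(X)$. With the convention $0/0=0$,
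$$D(\mu)=\int\frac{N^2}{H}\,\mathrm d\nu.\tag{6}$$

We use the following minimax theorem (Fan, 1953). Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If $F:\mathcal A\times\mathcal B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal A}\sup_{\mathcal B}F=\sup_{\mathcal B}\min_{\mathcal A}F$.

### A.1 Proof of Theorem 4

The risk is affine in $\mu$, so its suprema over $\mathcal M$ and $\operatorname{conv}\mathcal M$ agree. Since $\mathcal R(\mu,f)\ge\mathcal R_\star-D(\mu)$ for all $f$, the inequality follows.

Now let $\lambda$ be a dominating measure, and let $\mathcal A_k=\{h\in L^\infty(\lambda):|h|\le k\}$. This set is convex and weak\* compact. The map $h\mapsto\mathcal R(\mu,f_\star+h)$ is convex and weak\* lower semicontinuous on $\mathcal A_k$, because it is a supremum of continuous affine maps:
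$$\mathcal R(\mu,f_\star+h)=\sup_{g\in\mathcal A_k}\mathrm E_\mu\big[\xi^2-2\xi h(X)+2g(X)h(X)-g(X)^2\big].$$

Let $\xi_k=\xi\,\mathbb 1\{|\xi|\le k\}$. The choice $h(X)=\mathrm E_\mu[\xi_k\mid X]$ has risk at most $\mathcal R_\star-D(\mu)+\mathrm E[(\xi-\xi_k)^2]$ under $\mu$. The minimax theorem gives
$$\min_{h\in\mathcal A_k}\ \sup_{\mu\in\operatorname{conv}\mathcal M}\mathcal R(\mu,f_\star+h)\le\mathcal R_\star-\inf_{\operatorname{conv}\mathcal M}D+\mathrm E[(\xi-\xi_k)^2].$$
Letting $k\to\infty$ proves equality. ∎

### A.2 Proof of Proposition 5

Put $a=\sqrt{\pi(s-T)}$ and $a'=\sqrt{\pi(s-T')}$. Since $\mathrm E_w[\xi]=0$ and $T'$ is conditionally independent of $\xi$, we have $N=\mathrm E_w[\xi(a-a')(a+a')]$ almost everywhere. Moreover, $\mathrm E_w[(a+a')^2]\le4H$. The Cauchy–Schwarz inequality gives $N^2/H\le4\,\mathrm E_w[\xi^2(a-a')^2]$, and (6) yields (3).

In case (a), $S^\top M_0Z_0$ has a density $\pi$, because $S^\top M_0$ has rank $q$. Let $\mu_k$ be the law of $kS^\top M_0Z_0$. For $\mu_k$, the integral in (3) equals
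$$\big\|\sqrt{\pi(\cdot-T/k)}-\sqrt{\pi(\cdot-T'/k)}\big\|_2^2.$$
It is at most $2$, and it tends to zero by continuity of translations in $L^2$. Hence $D(\mu_k)\to0$ by dominated convergence.

In case (b), the risk under any law $\mu$ is an average of risks under point masses. Therefore $\Delta(\mathcal M)\le D(\mu_k)\to0$, with $\mu_k$ constructed from a Gaussian $Z_0$. ∎

### A.3 Proof of Theorem 7

For $\varepsilon\in(0,1]$, we will use the bounds
$$|\varepsilon\circ u|^m\le\varepsilon|u|^m,\qquad|\alpha|\le m[\alpha].\tag{7}$$
A *kernel* is a probability density of the form $\kappa=v^{3m}$ with $0\le v\in C_c^\infty(\mathbb R^q)$. Kernels exist with arbitrarily small support. The use of high powers of a cutoff function is borrowed from the test function method of Mitidieri and Pohozaev (2001).

**Lemma 12 (Expansions).** *Let $\varepsilon\in(0,1]$ and $s,u\in\mathbb R^q$.*

*(a) If $\varphi$ is smooth and bounded with bounded derivatives, then*
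$$\varphi(s+\varepsilon\circ u)=\sum_{[\alpha]\le1}\varepsilon^{[\alpha]}\frac{u^\alpha}{\alpha!}\partial^\alpha\varphi(s)+\varepsilon\,r_\varepsilon(s,u).$$
*Here $\sup_s|r_\varepsilon(s,u)|$ is at most $C(1+|u|)^m$ and tends to zero as $\varepsilon\to0$, for each $u$.*

*(b) Let $\kappa=v^{3m}$ be a kernel and $\mu$ a probability measure. Put $\pi=\kappa*\mu$ and $g=v^m*\mu$. Then*
$$\Big|\pi(s+\varepsilon\circ u)-\sum_{[\alpha]<1}\varepsilon^{[\alpha]}\frac{u^\alpha}{\alpha!}\partial^\alpha\pi(s)\Big|\le C\varepsilon(1+|u|)^m\Big\{\sqrt{\pi g}(s)+\sqrt{\pi g}(s+\varepsilon\circ u)\Big\}.$$

**Proof.** (a) The Taylor polynomial of degree $m$ has remainder at most $C|\varepsilon\circ u|^m\min\{1,|\varepsilon\circ u|\}$. By (7), this polynomial contains all terms with $[\alpha]\le1$. Each of its other terms is at most $C\varepsilon^{[\alpha]}(1+|u|)^m$, with $[\alpha]>1$. The claim follows from (7).

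(b) For $|\alpha|\le m$, we have $|\partial^\alpha\kappa|\le Cv^{3m-|\alpha|}\le Cv^{2m}$. We first show that, for all $s$ and $a$,
$$\Big|\kappa(s+a)-\sum_{|\alpha|<m}\frac{a^\alpha}{\alpha!}\partial^\alpha\kappa(s)\Big|\le C|a|^m\big\{v(s)^{2m}+v(s+a)^{2m}\big\}.\tag{8}$$

Suppose that $|a|\le v(s)$. Since $v$ is Lipschitz, $v\le Cv(s)$ on the segment from $s$ to $s+a$. Taylor's theorem then gives (8).

Suppose that $|a|>v(s)$. Then $v(s+a)\le C|a|$, so $\kappa(s+a)\le C|a|^mv(s+a)^{2m}$. Each term of the sum is at most $C|a|^{|\alpha|}v(s)^{3m-|\alpha|}\le C|a|^mv(s)^{2m}$. This proves (8).

Now take $a=\varepsilon\circ u$ and use (7). The terms with $|\alpha|<m$ and $[\alpha]\ge1$ are at most $C\varepsilon(1+|u|)^mv(s)^{2m}$, so they can be moved to the right-hand side. Finally, convolve with $\mu$, and note that $v^{2m}*\mu\le\sqrt{\pi g}$ by the Cauchy–Schwarz inequality. ∎

The bound in (b) involves $\pi$ only at the two endpoints. This will cancel the denominator in (6). We identify densities with their laws and write $\mathsf D\pi=((-1)^{|\alpha|}\partial^\alpha\pi)_{[\alpha]=1}$.

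**Lemma 13 (Smoothed shifts).** *Suppose that the noise admits the orders $(m_1,\dots,m_q)$. Let $\pi=\kappa*\mu$, where $\kappa$ is a kernel and $\mu$ is a probability measure. Then $J(\pi)\le J(\mu)$ and*
$$\lim_{\rho\to\infty}\rho^2D(\rho\circ\pi)=\int_{\{\pi>0\}}\frac{(\mathsf D\pi)^\top A\,\mathsf D\pi}{\pi}=J(\pi)<\infty.\tag{9}$$

**Proof.** Let $\varepsilon=1/\rho\le1$ and
$$N_\varepsilon(s,w)=\mathrm E_w[\xi\,\pi(s-\varepsilon\circ T)],\qquad H_\varepsilon(s,w)=\mathrm E_w[\pi(s-\varepsilon\circ T)].$$
The density of $\rho\circ\pi$ is $\varepsilon^d\pi(\varepsilon\circ s)$. A change of variables in (6) gives $D(\rho\circ\pi)=\int N_\varepsilon^2/H_\varepsilon\,\mathrm d\nu$.

*Step 1: a dominating function.* Apply Lemma 12(b) at the point $s-\varepsilon\circ T'$ with $u=T'-T$. As a polynomial in $T$, the sum in that lemma contains only monomials $T^\beta$ with $[\beta]<1$. Its coefficients are functions of $T'$. By (2) and conditional independence, its product with $\xi$ has $\mathrm E_w$-mean zero.

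Put $\zeta=|\xi|(1+|T-T'|)^m$, which is square integrable by (1). We obtain
$$|N_\varepsilon|\le C\varepsilon\,\mathrm E_w\Big[\zeta\big\{\sqrt{\pi g}(s-\varepsilon\circ T)+\sqrt{\pi g}(s-\varepsilon\circ T')\big\}\Big].$$
Both $\pi(s-\varepsilon\circ T)$ and $\pi(s-\varepsilon\circ T')$ have $\mathrm E_w$-mean $H_\varepsilon$. The Cauchy–Schwarz inequality therefore gives
$$\frac{N_\varepsilon^2}{\varepsilon^2H_\varepsilon}\le G_\varepsilon:=C\,\mathrm E_w\big[\zeta^2\{g(s-\varepsilon\circ T)+g(s-\varepsilon\circ T')\}\big].$$
The function $g$ is bounded, continuous and integrable. Hence $G_\varepsilon\to G_0=2Cg(s)\mathrm E_w[\zeta^2]$ pointwise, and $\int G_\varepsilon\,\mathrm d\nu=\int G_0\,\mathrm d\nu<\infty$.

*Step 2: the limit.* Lemma 12(a), condition (2) and dominated convergence show that $N_\varepsilon/\varepsilon\to c(w)^\top\mathsf D\pi(s)$ and $H_\varepsilon\to\pi(s)$. If $\pi(s)=0$, then $g(s)=0$, and $N_\varepsilon^2/(\varepsilon^2H_\varepsilon)\le G_\varepsilon\to0$. The dominated convergence theorem with the varying bounds $G_\varepsilon$ gives the first equality in (9) and the finiteness of the integral.

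*Step 3: the functional $J$.* After integration by parts, the integral in (4) for the law $\pi$ is
$$\int\big(2\psi^\top A\,\mathsf D\pi-\pi\,\psi^\top A\psi\big).$$
Since $|\mathsf D\pi|\le C\sqrt{\pi g}$, the integrand vanishes on $\{\pi=0\}$. Completing the square shows that $J(\pi)$ is at most the integral in (9). For the converse, take $\psi=\chi\,\mathsf D\pi/\pi$ with $0\le\chi\le1$ and $\chi\in C_c^\infty(\{\pi>0\})$, and let $\chi$ increase to one on $\{\pi>0\}$.

Finally, the integral in (4) for $\kappa*\mu$ is an average of the integrals for $\mu$ with translates of $\psi$. Hence $J(\pi)\le J(\mu)$. ∎

**Proof of Theorem 7.** The functional $J$ is a supremum of weakly continuous functions, so it attains its minimum on $\mathcal M$. Substituting $t^{-1}\psi(t^{-1}\circ\,\cdot)$ for $\psi$ in (4) shows that $J(t\circ\mu)=t^{-2}J(\mu)$.

*Upper bound on $\Delta$.* Let $\mu$ minimize $J$ and let $t\in(0,1)$. By regularity, $\pi=\kappa*(t\circ\mu)$ belongs to $\mathcal M$ for some kernel $\kappa$. Lemma 13 gives $J_\star\le J(\pi)<\infty$ and
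$$\limsup_{\rho\to\infty}\rho^2\Delta(\rho\circ\mathcal M)\le\lim_{\rho\to\infty}\rho^2D(\rho\circ\pi)=J(\pi)\le t^{-2}J_\star.\tag{10}$$
Now let $t\uparrow1$.

*Lower bound on $\Delta$.* Fix $\psi\in C_c^\infty$, put $\varepsilon=1/\rho$, and let $h(s,w)=\varepsilon\,c(w)^\top\psi(\varepsilon\circ s)$. By (5), the gain of $h$ at the deterministic shift $\rho\circ s$ is
$$2\varepsilon\,\mathrm E\big[\xi\,c(W)^\top\psi(s+\varepsilon\circ T)\big]-\varepsilon^2\,\mathrm E\big[\{c(W)^\top\psi(s+\varepsilon\circ T)\}^2\big].\tag{11}$$
By (1) and the Cauchy–Schwarz inequality, $\mathrm E[|\xi|\,|c(W)|(1+|T|)^m]<\infty$. Lemma 12(a) and (2) then show that the first expectation is $\varepsilon\mathcal L\psi(s)+o(\varepsilon)$, uniformly in $s$. The second expectation differs from $\psi(s)^\top A\psi(s)$ by at most $C\,\mathrm E[|c(W)|^2\min\{1,|\varepsilon\circ T|\}]=o(1)$. Therefore
$$\liminf_{\rho\to\infty}\rho^2\Delta(\rho\circ\mathcal M)\ge\sup_\psi\min_{\mu\in\mathcal M}\int\big(2\mathcal L\psi-\psi^\top A\psi\big)\,\mathrm d\mu.$$
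The integral is continuous and affine in $\mu$, and concave in $\psi$. By the minimax theorem, the right-hand side equals $J_\star$.

*Positivity.* If $A=0$, then $J_\star=0$. Conversely, suppose that $J(\mu)=0$. Replacing $\psi$ by small positive and negative multiples shows that $\int\mathcal L\psi\,\mathrm d\mu=0$ for all $\psi$. Taking Fourier transforms, we get $\hat\mu(\omega)\sum_\alpha A_{\alpha\beta}(-i\omega)^\alpha=0$ for all $\beta$ and $\omega$. Since $\hat\mu\ne0$ near the origin, these polynomials vanish identically. Hence $A=0$. ∎

### A.4 Proof of Corollary 8

Here $\mathcal L\psi=\operatorname{div}(A\psi)$.

(a) Denote the infimum in the statement by $\lambda$. For $u$ as in the statement and $\mathrm d\mu=u^2\,\mathrm ds$, the integral in (4) is
$$\int\big(-4u\,\psi^\top A\nabla u-u^2\psi^\top A\psi\big)\le4\int\nabla u^\top A\nabla u.$$
Thus $J_\star\le4\lambda$.

Conversely, choose the kernel in (10) so that $\pi$ has compact support in $\operatorname{int}K$. For $\eta>0$, the function $u_\eta=\sqrt{\pi+\eta^2}-\eta$ lies in $C_c^\infty(\operatorname{int}K)$. By (9) and (10),
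$$4\lambda\int u_\eta^2\le\int\frac{\nabla\pi^\top A\nabla\pi}{\pi+\eta^2}\le J(\pi)\le t^{-2}J_\star.$$
Since $\int u_\eta^2\to1$ as $\eta\to0$, letting $t\uparrow1$ gives $4\lambda\le J_\star$.

(b) For $\mu=N(0,\Gamma)$, integration by parts gives $\int\mathcal L\psi\,\mathrm d\mu=\mathrm E_\mu[\psi(\theta)^\top A\Gamma^{-1}\theta]$. Completing the square yields
$$J_\star\le J(\mu)\le\mathrm E_\mu[\theta^\top\Gamma^{-1}A\Gamma^{-1}\theta]=\operatorname{tr}(A\Gamma^{-1}).$$

Next let $\mu\in\mathcal M_{\rho^2\Gamma}$ and $a=(\rho^2\Gamma+\Sigma)^{-1}c$, suppressing the argument $W$. Since $\theta$ is independent of the noise,
$$\mathrm E_\mu[(Y-f_\rho(X))^2\mid W]=\mathrm E[\xi^2\mid W]-2a^\top c+a^\top\big(\mathrm E_\mu[\theta\theta^\top]+\Sigma\big)a.$$
Hence $\mathcal R(\mu,f_\rho)\le\mathcal R_\star-\mathrm E[c^\top(\rho^2\Gamma+\Sigma)^{-1}c]$. By monotone convergence, $\rho^2$ times the last expectation tends to $\operatorname{tr}(A\Gamma^{-1})$. Together with Theorem 7, this proves both claims. ∎

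### A.5 Proof of Theorem 9

By Proposition 5, the minimax risk is $\mathcal R_\star$.

**Proof of (a).** We follow the method of Blyth (1951). The last step, which covers the critical case $d=2$, is modeled on Mitidieri and Pohozaev (2001).

Let $f_\star+h$ be generalizing. For every $\theta\in\mathbb R^q$, its risk is at most $\mathcal R_\star$. This gives $\mathrm E[h(\theta+T,W)^2]\le4\mathcal R_\star$ and, by (5),
$$\mathrm E[h(\theta+T,W)^2]\le2\,\mathrm E[\xi\,h(\theta+T,W)].$$
Choose a kernel with $\kappa(0)>0$, and integrate this inequality against $\kappa(\varepsilon\circ\theta)\,\mathrm d\theta$. Fubini's theorem yields
$$\int h^2\tilde H_\varepsilon\,\mathrm d\nu\le2\int h\tilde N_\varepsilon\,\mathrm d\nu<\infty,\tag{12}$$
where
$$\tilde N_\varepsilon(s,w)=\mathrm E_w[\xi\,\kappa(\varepsilon\circ(s-T))],\qquad\tilde H_\varepsilon(s,w)=\mathrm E_w[\kappa(\varepsilon\circ(s-T))].$$
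By (12), the Cauchy–Schwarz inequality and Lemma 13 with $\pi=\kappa$,
$$\int h^2\tilde H_\varepsilon\,\mathrm d\nu\le4\int\frac{\tilde N_\varepsilon^2}{\tilde H_\varepsilon}\,\mathrm d\nu=4\varepsilon^{-d}D(\varepsilon^{-1}\circ\kappa)=O(\varepsilon^{2-d})=O(1).\tag{13}$$
As $\varepsilon\to0$, we have $\tilde H_\varepsilon\to\kappa(0)$ and $\tilde N_\varepsilon\to\kappa(0)\mathrm E_w[\xi]=0$ pointwise. Fatou's lemma and (13) show that $h\in L^2(\nu)$.

Since $\tilde H_\varepsilon\le\sup\kappa$, the bound (13) also shows that $\tilde N_\varepsilon$ is bounded in $L^2(\nu)$. It converges pointwise to zero, so it converges weakly to zero. The right-hand side of (12) therefore tends to zero. A second use of Fatou's lemma gives $\kappa(0)\int h^2\,\mathrm d\nu=0$. ∎

For part (b), define
$$\|s\|_*=\Big(\sum_js_j^{2m_j}\Big)^{1/2},\qquad\ell(s)=(1+\|s\|_*^2)^{1/2}.$$
Then $\|t\circ s\|_*=t\|s\|_*$ and $|s^\alpha|\le\|s\|_*^{[\alpha]}$. With $K_0=2^m$, we also have
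$$\ell(s)\le K_0\{\ell(s+u)+\|u\|_*\}\le2K_0\,\ell(s+u)\,\ell(u).\tag{14}$$

**Lemma 14 (A decaying solution).** *Let $d>2$. Let $A$ be a positive semidefinite matrix such that $\sigma(\omega)=\sum A_{\alpha\beta}(i\omega)^\alpha(-i\omega)^\beta$ is positive for $\omega\ne0$. Then there is a smooth $\psi$ such that*
$$\mathcal L\psi=\ell^{-2},\qquad|\partial^\gamma\psi|\le C_\gamma\,\ell^{-1-[\gamma]}\quad\text{for all }\gamma.$$

**Proof.** Let $G(s)=\exp(-\|s\|_*^2)$, which is a Schwartz function. Define $\Phi$ through its Fourier transform,
$$\hat\Phi_\beta(\omega)=(-i\omega)^\beta\,\hat G(\omega)/\sigma(\omega).$$
Fix $\beta$ and $\gamma$, and put $e=d-1+[\gamma]>0$. We have $(i\omega)^\gamma\hat\Phi_\beta=a\hat G$, where $a$ is smooth away from the origin and $a(t\circ\omega)=t^{[\gamma]-1}a(\omega)$. Since $e>0$, the function $a\hat G$ is integrable. Thus $\Phi$ is smooth and $\mathcal L\Phi=G$. It is real, because $\hat\Phi(-\omega)$ is the complex conjugate of $\hat\Phi(\omega)$.

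To bound $\Phi$, we use a dyadic decomposition. Choose $\chi_0\in C_c^\infty$ equal to one near the origin, and put $\chi(\omega)=\chi_0(\omega)-\chi_0(2\circ\omega)$. Then $\sum_{k\in\mathbb Z}\chi(2^{-k}\circ\omega)=1$ for $\omega\ne0$. A change of variables gives
$$\partial^\gamma\Phi_\beta(s)=\sum_{k\in\mathbb Z}2^{ke}F_k(2^k\circ s),\qquad\hat F_k(\omega)=a(\omega)\chi(\omega)\hat G(2^k\circ\omega).$$
The functions $\hat F_k$ are supported in a fixed compact set that excludes the origin. For every $n$, each of their derivatives is $O(\min\{1,2^{-kn}\})$. It follows that $|F_k|\le C_n\min\{1,2^{-kn}\}\,\ell^{-n}$. Taking $n>e$, we obtain
$$|\partial^\gamma\Phi_\beta(s)|\le C\sum_k2^{ke}\min\{1,2^{-kn}\}\,(1+2^k\|s\|_*)^{-n}\le C\ell(s)^{-e}.$$

Now put $\psi(s)=2\int_0^\infty\exp(-t^2)\,\Phi(t\circ s)\,\mathrm dt$. All derivatives of $\Phi$ are bounded, so we may differentiate under the integral. This gives
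$$\mathcal L\psi(s)=2\int_0^\infty t\exp\{-t^2\ell(s)^2\}\,\mathrm dt=\ell(s)^{-2}$$
and
$$|\partial^\gamma\psi(s)|\le C\int_0^\infty t^{[\gamma]}\exp(-t^2)\,(1+t\|s\|_*)^{-e}\,\mathrm dt.$$
The last expression is bounded in $s$. It is also at most
$$C\|s\|_*^{-1-[\gamma]}\int_0^\infty t^{[\gamma]}(1+t)^{-e}\,\mathrm dt,$$
and this integral is finite because $e-[\gamma]=d-1>1$. ∎

**Proof of (b).** *Step 1: localization in $W$.* Let
$$B=\{w:\mathrm E_w[(1+\xi^2)\ell(T)^2]\le n\}.$$
By (1), $\mathbb P(W\in B)\to1$ as $n\to\infty$. Hence $A_B=\mathrm E[\mathbb 1_B(W)c(W)c(W)^\top]$ converges to $A$. Fix $n$ so large that the function $\sigma$ associated with $A_B$ is positive on the compact set $\{\|\omega\|_*=1\}$. By homogeneity, it is then positive for all $\omega\ne0$. Let $\psi$ be given by Lemma 14 for the matrix $A_B$. Note that $c$ is bounded on $B$.

*Step 2: a weighted expansion.* Put $\eta=1/\prod_jm_j\in(0,1]$, so that $[\alpha]>1$ implies $[\alpha]\ge1+\eta$. Let
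$$r(s,u)=\psi(s+u)-\sum_{[\alpha]\le1}\frac{u^\alpha}{\alpha!}\partial^\alpha\psi(s),\qquad\lambda=\frac{\|u\|_*}{\ell(s)}.$$
Lemma 14 gives $|u^\alpha\partial^\alpha\psi(s)|\le C\ell(s)^{-1}\lambda^{[\alpha]}$.

Suppose that $\lambda\le1/(2K_0)$. By (14), $\ell\ge\ell(s)/(2K_0)$ on the segment from $s$ to $s+u$. Taylor's theorem of degree $m$ then gives
$$|r(s,u)|\le C\ell(s)^{-1}\sum_{|\alpha|\le m+1,\ [\alpha]>1}\lambda^{[\alpha]}\le C\ell(s)^{-1}\lambda^{1+\eta}.$$
If $\lambda>1/(2K_0)$, bounding each term separately gives $|r(s,u)|\le C(1+\lambda)\le C\lambda^2$. In both cases,
$$|r(s,u)|\le C\ell(s)^{-2}\big(\|u\|_*^{1+\eta}+\|u\|_*^2\big).$$
Take $u=\varepsilon\circ T$ with $\varepsilon\le1$. Using (14) once more, we get
$$|r(s,\varepsilon\circ T)|\le C\varepsilon^{1+\eta}\frac{\ell(T)^2}{\ell(s)^2},\qquad|\psi(s+\varepsilon\circ T)|^2\le C\frac{\ell(T)^2}{\ell(s)^2}.\tag{15}$$

*Step 3: the correction.* For $\tau>0$, define the bounded function
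$$h(s,w)=\tau\varepsilon\,\mathbb 1_B(w)\,c(w)^\top\psi(\varepsilon\circ s).$$
Consider a deterministic shift $\theta$, put $s=\varepsilon\circ\theta$, and expand the gain as in (11). The terms with $[\alpha]<1$ vanish by (2). Those with $[\alpha]=1$ contribute $2\tau\varepsilon^2\ell(s)^{-2}$, by Lemma 14. The remaining terms are bounded by (15) and the definition of $B$. The gain is therefore at least
$$\tau\varepsilon^2\,\ell(\varepsilon\circ\theta)^{-2}\,\big(2-C\varepsilon^\eta-C\tau\big),$$
where $C$ does not depend on $\theta$, $\varepsilon$ or $\tau$. For small $\varepsilon$ and $\tau$, this is positive for every $\theta$. Integrating over $\mu$ proves the claim.

For a subvector of $T$, apply the same construction to the corresponding coordinates of $\theta+T$. ∎

### A.6 Proof of Corollary 10

(a) Choose $S$ so that $\mathrm E[\xi T_j]=0$ for $j\ge2$. By joint Gaussianity, $\xi$ is independent of $(W,T_2,\dots,T_q)$. For the orders $(1,q,\dots,q)$, the inequality $[\alpha]<1$ forces $\alpha_1=0$, so (2) holds. Since $d<2$, Theorem 9(a) applies.

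(b) The orders $(1,\dots,1)$ have $d=q$, which gives the first claim. If $A$ has rank at least three, it has a positive definite $3\times3$ principal submatrix. Apply Theorem 9(b) to the corresponding subvector of $T$.

(c) Here $\xi=U$ and $T'$ is independent of $U$, so (1) holds with $m=2$. Choose the columns $2,\dots,p$ of $S$ orthogonal to $\mathrm E[UV]$. Then (2) holds for the orders $(1,2,\dots,2)$, and $d=(p+1)/2$. This is at most two if $p\le3$.

For the last claim, let the first column of $S$ be $\mathrm E[UV]$, and let the next three span the given subspace. The subvector $(T_1,\dots,T_4)$ admits the orders $(1,2,2,2)$, with $d=5/2$ and
$$\sigma(\omega)=|\mathrm E[UV]|^4\,\omega_1^2+\tfrac14\,\mathrm E\big[U(\omega_2T_2+\omega_3T_3+\omega_4T_4)^2\big]^2.$$
This is positive for $\omega\ne0$, so Theorem 9(b) applies. ∎
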